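# Optimal recursive search for a high point of a smooth multivariate density

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Estimation of the mode, recursive estimation, limited memory, highest density region, minimax lower bound.
*AMS 2020 subject classifications:* Primary 62G05; secondary 62C20, 62L12.

## ABSTRACT

Let $f$ be an unknown density supported on $[0,1]^d$ and lying in a sufficiently large Hölder ball of order $\beta$. Let $q_\gamma$ be the level of its highest density region of mass $\gamma$. We seek, with fixed confidence, a point where $f\ge q_\gamma-\varepsilon$, reading an independent sample once and keeping $L$ registers of order $\log(1/\varepsilon)$ bits each. For small $\varepsilon$ and $\gamma$ with $\gamma\ge\varepsilon^{d/\beta}$, and for every $1\le L\le\infty$, the minimax sample size is shown to be of exact order

$$\varepsilon^{-2-d/\beta}\left\{\frac1{\gamma L}+\frac{\log^2(1/\gamma)}{\log\min(L/\gamma,\,1/\varepsilon)}\right\}.$$

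For fixed $\gamma$ and unrestricted memory this gives the rate $(n\log n)^{-\beta/(2\beta+d)}$, which is faster than the rate at which $f$ can be estimated at a single point. It is attained by an estimate of the mode due to Devroye.

## 1. INTRODUCTION

We study how many observations, and how much memory, it takes to find a point at which an unknown density $f$ on $\mathbb R^d$ is high. The data $X_1,\dots,X_n$ are independent with density $f$, and a point $Z_n$ computed from them is judged by the value $f(Z_n)$. Nothing is assumed about the number or the position of the peaks of $f$.

Parzen (1962) estimates the mode by maximizing

$$f_n(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big).\tag{1}$$

Devroye (1979) confines the search to the first $\lambda$ observations:

$$Z_n\in\{X_1,\dots,X_\lambda\},\qquad f_n(Z_n)=\max_{j\le\lambda}f_n(X_j).\tag{2}$$

He also gives recursive schemes in which a stored point is compared with one or several challengers at a time, and he proves that $f(Z_n)\to\max f$. Rates of convergence were later obtained by Tsybakov (1990) for a recursive gradient method, by Abraham, Biau and Cadre (2003) for (2) with $\lambda=n$, and by Dasgupta and Kpotufe (2014) and Arias-Castro, Qiao and Zheng (2022) for nearest neighbour and histogram estimates. These rates concern a mode from which $f$ falls away in a prescribed manner. Chacón (2020) surveys the subject.

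Apart from smoothness, Devroye's analysis uses only one feature of $f$: the probability $\gamma$ that an observation is nearly as high as the mode. We make this probability a parameter of the problem. Put

$$q_\gamma(f)=\max\{y:P\{f(X_1)\ge y\}\ge\gamma\},$$

so that $\{f\ge q_\gamma(f)\}$ is the highest density region of Hyndman (1996). We ask for

$$f(Z_n)\ge q_\gamma(f)-\varepsilon.\tag{3}$$

Targets of this kind are customary in random search (Brooks 1958) and in bandit problems (Aziz et al. 2018). If $P\{f(X_1)\ge\max f-\varepsilon\}\ge\gamma$, then (3) implies $f(Z_n)\ge\max f-2\varepsilon$.

Let $\beta>0$, and let $\beta'$ be the largest integer smaller than $\beta$. The class $\Sigma=\Sigma(\beta,B)$ consists of the densities on $\mathbb R^d$ that vanish off $[0,1]^d$, whose partial derivatives of order at most $\beta'$ are bounded by $B$, and whose derivatives of order $\beta'$ are Hölder with exponent $\beta-\beta'$ and constant $B$. The kernel $K$ is bounded, vanishes off $[-1,1]^d$, has integral one, and has vanishing moments of orders $1,\dots,\beta'$. Thus

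$$|Ef_n(x)-f(x)|\le Ch^\beta.\tag{4}$$

Here and below, $c$ and $C$ are positive constants depending only on $d,\beta,B,K$ and on the numbers $\delta,w$ of Section 2.

The usual analysis of (2) bounds its error by $2\max_{j\le\lambda}|f_n(X_j)-f(X_j)|$. The random part of this bound grows like $\sqrt{\log\lambda}$. For the target (3), that factor belongs in the denominator.

PROPERTY 1. *Let $f\in\Sigma$, $0<\gamma\le1/2$ and $\lambda\ge2$, and suppose that*

$$\lambda^8\le nh^d,\qquad\lambda^4h^{\min(\beta,1)}\le1.\tag{5}$$

*There is an event $G$ with $P(G)\ge1-e^{-\gamma\lambda/8}$ such that estimate (2) satisfies*

$$E\big\{(q_\gamma(f)-f(Z_n))_+1_G\big\}\le C\left(h^\beta+\frac{\log(1/\gamma)}{\sqrt{nh^d\log\lambda}}\right).\tag{6}$$

Fix $\gamma$, let $\lambda$ be a small power of $n$, and take $h=(n\log n)^{-1/(2\beta+d)}$. The error is then $O((n\log n)^{-\beta/(2\beta+d)})$, whereas the minimax rate for estimating $f$ at one given point is $n^{-\beta/(2\beta+d)}$ (Stone 1980).

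The gain comes from the narrow spacing of Gaussian extremes, an effect related to the behaviour of concomitants of order statistics (David and Galambos 1974). An effective sample size $n\log n$ is also known in the estimation of nonsmooth functionals (Lepski, Nemirovski and Spokoiny 1999; Han et al. 2020), where it comes from approximation theory.

The gain is bought with memory, since $\lambda$ points and $\lambda$ sums must be stored. In Section 2 we determine, up to constant factors, the sample size that (3) requires for every amount of memory, when $\varepsilon$ and $\gamma$ are small and $\gamma\ge\varepsilon^{d/\beta}$. The lower bound covers all recursive estimates. Section 3 treats unknown $\beta$ and $\gamma$, and Section 4 contains the proofs.

## 2. RECURSIVE SEARCH WITH LIMITED MEMORY

Fix a word length parameter $w$. An estimate *has $L$ registers* if

$$S_t=\tau_t(S_{t-1},X_t),\quad1\le t\le n,\qquad Z_n=\tau(S_n),\tag{7}$$

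where $S_0$ is fixed and the states $S_t$ lie in a set with at most $\varepsilon^{-wL}$ elements. A register thus holds $w\log_2(1/\varepsilon)$ bits. The maps in (7) are arbitrary measurable maps. They may depend on all the parameters and on a random seed independent of the data. By $L=\infty$ we mean that the estimate is unrestricted. Put

$$\Omega=\min\Big(\frac L\gamma,\frac1\varepsilon\Big),\qquad\Psi=\frac1{\gamma L}+\frac{\log^2(1/\gamma)}{\log\Omega}.$$

In the next two theorems $\delta\in(0,1)$ is fixed, $B$ and $w$ are fixed and larger than constants depending on $d$ and $\beta$, and

$$0<\varepsilon\le\varepsilon_0,\qquad\varepsilon^{d/\beta}\le\gamma\le\gamma_0,\qquad1\le L\le\infty,\tag{8}$$

where $\varepsilon_0$ and $\gamma_0$ are sufficiently small positive constants.

THEOREM 1. *If (8) holds and $n\ge C\varepsilon^{-2-d/\beta}\Psi$, then there is an estimate with $L$ registers such that*

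$$P\{f(Z_n)\ge q_\gamma(f)-\varepsilon\}\ge1-\delta\quad\text{for all }f\in\Sigma.$$

THEOREM 2. *If (8) holds and $n\le c\,\varepsilon^{-2-d/\beta}\Psi$, then for every estimate with $L$ registers there is an $f\in\Sigma$ with $q_\gamma(f)=\max f$ and*

$$P\{f(Z_n)\ge\max f-\varepsilon\}\le\delta.$$

Two estimates suffice for Theorem 1. One is (2). The other is the following modification of Devroye's recursive scheme, in which weak challengers are dismissed early. It has a handicap $2u$ and runs in $L'$ lanes, each of which examines $k$ challengers in turn.

The data are cut into blocks. A block begins with $L'$ observations, one offered to each lane, and a lane that needs a new challenger takes its offer. The block ends with $b$ test observations, shared by all lanes. The *score* of a challenger is (1), computed from the test observations received since it was taken. With $s=1+\lceil\log_2k\rceil$, the rules are:

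1. Each of the first $\lceil\sqrt k\rceil$ challengers of a lane, called pilots, is tested for $s$ blocks. Let $Y$ be the largest of their final scores.
2. Each later challenger is tested for at most $s$ blocks. It is dismissed as soon as its score at the end of a block is at most $Y+2u$.
3. Among the challengers that have completed $s$ blocks undismissed, the one with the largest final score is kept as the champion of the lane.
4. At a fixed deadline all lanes stop. Their champions are scored on $1+\lceil\log_2L'\rceil$ fresh blocks, and the best is $Z_n$.

*Remarks.* (1) The densities in Theorem 2 attain their maximum on a set of probability at least $\gamma$. Hence $\varepsilon^{-2-d/\beta}\Psi$ is also the exact order of the sample size needed for $f(Z_n)\ge\max f-2\varepsilon$ over the densities in $\Sigma$ with $P\{f(X_1)\ge\max f-\varepsilon\}\ge\gamma$. For Lipschitz densities and a bounded number of registers, which is Devroye's setting, this order is $\varepsilon^{-2-d}/\gamma$.

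(2) Memory passes through three regimes. Up to $L=1/(\gamma\log(1/\gamma))$ the sample size is inversely proportional to $L$. Its order then stays the same up to $L=\gamma^{-2}$. After that it is inversely proportional to $\log L$, until $L$ reaches a power of $1/\varepsilon$. For fixed $\gamma$, any positive power of $1/\varepsilon$ registers is as good as unlimited memory, and $\varepsilon^{-o(1)}$ registers are not.

(3) For $\beta\le2$, a mode $z$ satisfies $f(x)\ge f(z)-C\|x-z\|^\beta$, so that $q_\gamma(f)\ge\max f-C\varepsilon$ when $\gamma=\varepsilon^{d/\beta}$. For such $\beta$ the lower end of the range (8) is the problem of the mode over the whole class $\Sigma$.

(4) Bounds on the product of memory and sample size are known for a single hidden coordinate or item (Shamir 2014; Lovett and Zhang 2023; Braverman et al. 2024). The term $1/(\gamma L)$ is of this kind. Selection among $k$ bandit arms in $O(k)$ trials with constant memory is due to Assadi and Wang (2020) and Jin et al. (2021); our scheme is a simple variant for candidates in random order. We know of no earlier counterpart to the dependence on memory in the second term of $\Psi$.

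(5) Three ideas in the proof of Theorem 2 are borrowed. The bound on a conditional score by an entropy follows Barnes, Han and Özgür (2020). The averaging over time scales follows Braverman, Garg and Woodruff (2020) and Braverman and Zamir (2025); see also Wu, Wang and Deng (2026) for a logarithmic cost of memory in Gaussian mean estimation. Lemma 2 is a relative of an inequality of Jayram (2009). The second term of $\Psi$ comes from combining these with Lemma 3.

## 3. UNKNOWN SMOOTHNESS

The bandwidth in Property 1 depends on $\beta$ and $\gamma$. It is not evident that it can be chosen from the data, because the differences in $f(Z_n)$ that matter are smaller than the error in estimating $f$ at a point. However, the *average* height of many selected points can be estimated much more precisely.

Split a sample of size $3n$ into three equal parts, and let $\lambda=\lfloor n^\kappa\rfloor$.

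- From the first part, form (1) for each $h=2^{-i}$ in $[1/n,1]$.
- From the second, form $R=\lfloor n/\lambda\rfloor$ disjoint groups of $\lambda$ points. Let $Z_{h,r}$ be the point of group $r$ at which the estimate with bandwidth $h$ is largest.
- From the third, form the estimate $\tilde f$ given by (1) with bandwidth $n^{-1/d}$.

Let $\hat h$ maximize $\sum_r\tilde f(Z_{h,r})$, and put $Z=Z_{\hat h,r}$ with $r$ chosen uniformly at random. This estimate is not recursive.

THEOREM 3. *Let $0<\beta_0<\beta_1$, let $K$ satisfy the conditions of Section 1 for $\beta_1$, and let $\kappa>0$ be small enough in terms of $d,\beta_0,\beta_1$. For every $\beta\in[\beta_0,\beta_1]$, every $B$ and all large $n$,*

$$Ef(Z)\ge q_\gamma(f)-C\left(\frac{\log^2(1/\gamma)}{n\log n}\right)^{\beta/(2\beta+d)}\tag{9}$$

*for all $f\in\Sigma(\beta,B)$ and all $\gamma\in[n^{-\kappa/2},1/2]$.*

*Remark.* By Theorem 2 with $L=\infty$, the order of the remainder in (9) cannot be improved when $B$ is large and $\gamma\le\gamma_0$, even if $\beta$ and $\gamma$ are known.

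## 4. PROOFS

*Proof of Property 1.* Let $k=\lceil\gamma\lambda/2\rceil$, and let $G$ be the event that at least $k$ of $X_1,\dots,X_\lambda$ satisfy $f\ge q_\gamma(f)$. Chernoff's bound gives the stated probability. Condition on these $\lambda$ points and call them $x_1,\dots,x_\lambda$, in decreasing order of $f$. Put $\sigma=(nh^d)^{-1/2}$, $K_{it}=K((x_i-X_t)/h)$ and

$$U_i=\sigma\sum_{t=\lambda+1}^n(K_{it}-EK_{it}).$$

By (4), $f_n(x_i)=f(x_i)+\sigma U_i+e_i$ with $|e_i|\le C(h^\beta+\lambda\sigma^2)$. Compare $Z_n$ with the point among $x_1,\dots,x_k$ that has the largest $U_i$. This gives

$$(f(x_k)-f(Z_n))_+\le2\max_i|e_i|+\sigma\Big(\max_{i\le\lambda}U_i-\max_{i\le k}U_i\Big).\tag{10}$$

On $G$ we have $f(x_k)\ge q_\gamma(f)$, and $\lambda\sigma\le\lambda^{-3}$ by (5). It therefore suffices to show that the difference of maxima in (10) has expectation at most $C\log(1/\gamma)/\sqrt{\log\lambda}$.

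The probability that two of the $x_i$ are within $2h$ of each other in the maximum norm is at most $C\lambda^2h^d\le C\lambda^{-2}$. Since $EU_i^2\le C$, the conditional expectation of the difference is always at most $C\sqrt\lambda$. This case contributes at most $C\lambda^{-3/2}$.

Otherwise the kernels have disjoint supports. Put $s_i^2=f(x_i)\int K^2$. The covariance matrix of $(U_i)$ differs from $\operatorname{diag}(s_i^2)$ in each entry by at most $C(h^{\min(\beta,1)}+\lambda/n)\le C\lambda^{-4}$. We use Lindeberg's method with a smoothed maximum, as in Chernozhukov, Chetverikov and Kato (2013). For $j\le\lambda$, the function

$$F(y)=\lambda^{-1}\log\sum_{i\le j}e^{\lambda y_i}$$

is within $\lambda^{-1}\log\lambda$ of $\max_{i\le j}y_i$. The absolute values of its second partial derivatives sum to at most $2\lambda$, and those of its third to at most $6\lambda^2$.

Replace the $n-\lambda$ summands of $(U_i)$, one at a time, by independent centred normal vectors with covariance $\operatorname{diag}(s_i^2)/(n-\lambda)$. For both sequences, the third absolute moments, summed over summands and coordinates, are at most $C\lambda\sigma$. By Taylor's formula $EF$ changes by at most $C\lambda\cdot\lambda^{-4}+C\lambda^3\sigma\le C/\lambda$. Hence, with $\zeta_i$ independent standard normal,

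$$\Big|E\max_{i\le j}U_i-\mu_j\Big|\le\frac{C\log\lambda}\lambda,\qquad\mu_j=E\max_{i\le j}s_i\zeta_i.\tag{11}$$

For $j\ge2$ let $\zeta^*=\max_{i<j}\zeta_i$. The $s_i$ are bounded and nonincreasing, so $\max_{i<j}s_i\zeta_i\ge s_j\zeta^*$ when $\zeta^*\ge0$. The event $\zeta^*<0$ contributes at most $C2^{-j}$ to $\mu_j-\mu_{j-1}$. Therefore, with $\Phi$ the normal distribution function,

$$\mu_j-\mu_{j-1}\le C2^{-j}+C\int_0^\infty\Phi^{j-1}(1-\Phi)\,dx
\le C2^{-j}+C\int_0^{1/2}\frac{(1-y)^{j-1}}{\sqrt{\log(1/y)}}\,dy\le\frac C{j\sqrt{\log j}}.$$

Here we substituted $y=1-\Phi(x)$, used $\Phi'(x)\ge cy\sqrt{\log(1/y)}$, and split the last integral at $y=j^{-1/2}$. Summation gives

$$\mu_\lambda-\mu_k\le C\big(\sqrt{\log\lambda}-\sqrt{\log k}\big)\le C\,\frac{\log(2/\gamma)}{\sqrt{\log\lambda}}.$$

Together with (11) this proves (6). Q.E.D.

The same proof applies if the terms $i\le\lambda$ are omitted from (1). It also applies if the candidates are rounded to a grid of mesh $h^{\max(\beta,1)}$ and the kernel values to multiples of $h^{d+\beta}$. In that case we take the $x_i$ to be the rounded points, and only terms $Ch^\beta$ are added to $|e_i|$ and to $q_\gamma(f)-f(x_k)$.

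*Proof of Theorem 1.* Surplus observations can be ignored. Let $h=c\varepsilon^{1/\beta}$ with $c$ small, and round candidates and kernel values as just described. Every stored point, sum or counter then takes at most a fixed power of $1/\varepsilon$ values. So, for large $w$, one register holds a candidate of (2) with its sum, or the whole state of one lane. Put

$$\lambda=\min(L,\lfloor\varepsilon^{-\nu}\rfloor),\qquad\nu=\tfrac15\min(1,1/\beta).$$

Suppose first that $\lambda\ge\gamma^{-2}$, and use (2). Then $\log\lambda\ge c\log\Omega$. Since $nh^d\ge c\varepsilon^{-2}/\log(1/\varepsilon)$, condition (5) holds for small $\varepsilon$. If the constant in the theorem is large enough, the right side of (6) is at most $\delta\varepsilon/2$. Also $e^{-\gamma\lambda/8}\le e^{-1/(8\gamma_0)}\le\delta/2$. Markov's inequality finishes this case.

Suppose next that $\lambda<\gamma^{-2}$. Then $\log\Omega\le C\log(1/\gamma)$, so that

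$$\Psi\ge\frac1{\gamma L}+c\log(1/\gamma).\tag{12}$$

Use the scheme of Section 2 with

$$\alpha=\frac\delta6,\qquad u=\frac\varepsilon{10},\qquad L'=\min(L,\lceil1/\gamma\rceil),\qquad k=\Big\lceil\frac{\log(1/\alpha)}{\gamma L'}\Big\rceil.$$

By (4) and Bernstein's inequality we can choose $b=\lceil C\varepsilon^{-2-d/\beta}\rceil\ge L'$ so that, for all $x$ and $i\ge1$,

$$P\{\text{the score of }x\text{ after }i\text{ blocks differs from }f(x)\text{ by more than }u\}\le\alpha^i.\tag{13}$$

A lane decides to take an offer before seeing it. We may therefore regard the $kL'$ challengers as an independent sample drawn in advance, independent of the test observations. Except with probability $\alpha$, the highest of them, $W$, satisfies $f(W)\ge q_\gamma(f)-u$, where $u$ allows for rounding.

Condition on the unordered set of challengers in each lane, and consider the lane of $W$. Its challengers come in uniformly random order. They use disjoint blocks, so we may imagine that each has its own $s$ independent blocks. Except with probability $k\alpha^s+2\alpha\le3\alpha$, all the $s$-block scores in this lane, and all the scores of $W$, are accurate to within $u$.

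Assume this accuracy, and assume that the lane finishes. If $W$ is dismissed, then $f(W)\le Y+3u$, while the champion has score at least $Y$. If $W$ is not dismissed, the champion has score at least $f(W)-u$. In both cases the champion has height at least $f(W)-4u$.

Next we bound the time used by this lane. The expected number of later challengers that are strictly higher than every pilot is at most $\sqrt k$. If the final scores of the pilots are accurate, any other later challenger has height at most $Y+u$. By (13), it survives $i$ blocks with probability at most $\alpha^i$. The expected number of blocks used, on the event that the pilots are accurate, is thus at most

$$s(\lceil\sqrt k\rceil+\sqrt k)+2k\le C_0k.$$

Setting the deadline at $\lceil C_0k/\alpha\rceil$ blocks adds at most $\alpha$ to the probability of failure. By (13), the final comparison loses at most $2u$, except with probability $\alpha$.

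Hence $f(Z_n)\ge q_\gamma(f)-7u$ with probability at least $1-6\alpha$. The number of observations used is at most $Cb(k+\log(2L'))$, which is at most $C\varepsilon^{-2-d/\beta}\Psi$ by (12). Q.E.D.

We now prepare the proof of Theorem 2. Fix an infinitely differentiable density $f_0$ that vanishes off $[0,1]^d$ and equals its maximum $M\ge1$ on $[1/4,3/4]^d$. We require $B$ to be so large that $f_0\in\Sigma(\beta,B/2)$. Fix an infinitely differentiable $\psi$ supported in $(0,1)^d$, with $\int\psi=0$ and $|\psi|\le1$, and with $\psi=1$ on a set of volume at least $1/4$.

Let $h=c_1\varepsilon^{1/\beta}$. Place $N=\lfloor1/(2h)\rfloor^d$ disjoint cubes $Q_j$ of side $h$ in $[1/4,3/4]^d$, and let $\psi_j$ be $\psi$ carried to $Q_j$ by a translation and a change of scale. If $c_1\ge1$ is large and $\varepsilon$ is small, all the functions

$$f_\xi=f_0+2\varepsilon\sum_j\xi_j\psi_j,\qquad\xi\in\{0,1\}^N,$$

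belong to $\Sigma$. We call $Q_j$ *raised* when $\xi_j=1$.

Put $\eta_j=2\varepsilon\psi_j/M$. If $\xi_j=0$, raising $Q_j$ multiplies $f_\xi$ by $1+\eta_j$, and under $f_\xi$

$$E\eta_j(X_1)=0,\qquad|\eta_j|\le2\varepsilon,\qquad E\eta_j(X_1)^2\le v:=4\varepsilon^2h^d.$$

Let $m=\lceil\varepsilon^{-1}h^{-d}\rceil$, so that $4\varepsilon\le mv\le8\varepsilon$.

In the three lemmas below, $\varepsilon$ is small, $\xi$ is fixed, the data have density $f_\xi$, and the index $j$ runs over the cubes that are not raised. The recursion (7) is deterministic. For $L=\infty$ we take $S_t=(X_1,\dots,X_t)$. The likelihood ratio of the state $S_t$ for raising $Q_j$ is

$$\Lambda_{j,t}=E\Big\{\prod_{i\le t}(1+\eta_j(X_i))\Bigm|S_t\Big\}.$$

We write $H$ for entropy, $I$ for mutual information and $\eta$ for the vector $(\eta_j)$. A quantity is *negligible* if it is $O(\varepsilon^a)$ for every $a$, uniformly in $\xi$ and in the recursion. We shall use the entropy inequality

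$$E_{P'}V\le\mathrm{KL}(P'\,\|\,P)+\log E_Pe^V.\tag{14}$$

LEMMA 1. *If $L<\infty$, then $\sum_jE(\Lambda_{j,m}-1)^2\le CLmv$.*

*Proof.* Write

$$\prod_{i\le m}(1+\eta_j(X_i))-1=\sum_{i\le m}\eta_j(X_i)+R_j.$$

We bound the conditional expectations of the two terms separately.

*Step 1: one segment.* Let $\varepsilon^{-1/2}h^{-d}\le\ell\le m$ and $Y=\sum_{i\le\ell}\eta(X_i)$. Let $S$ be any random variable with finitely many values, and put $y=E\{Y\mid S\}$. We claim that

$$E\|y\|^2\le\ell v\,\{8I(X_1,\dots,X_\ell;S)+1\}.\tag{15}$$

The $\eta_j$ have disjoint supports, and $e^x\le1+x+x^2$ for $|x|\le1$. Hence

$$\log Ee^{\langle a,Y\rangle}\le\ell v\|a\|^2\quad\text{when }\|a\|_\infty\le1/(2\varepsilon).\tag{16}$$

Let $\bar y$ be $y$ with each coordinate truncated to $[-\rho,\rho]$, where $\rho=\ell v/\varepsilon$. For each value of $S$, apply (14) to the conditional law of $X_1,\dots,X_\ell$, with $V=\langle a,Y\rangle$ and $a=\bar y/(2\ell v)$. Since $\langle\bar y,y\rangle\ge\|\bar y\|^2$, averaging gives

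$$E\|\bar y\|^2\le4\ell v\,I(X_1,\dots,X_\ell;S).$$

By (16), $P\{|Y_j|>\rho\}\le2\exp(-\ell h^d)$, which is negligible. By Jensen's inequality, so is $E\|y-\bar y\|^2\le\sum_jE(|Y_j|-\rho)_+^2$. This proves (15).

*Step 2: the linear term.* Extend the independent sequence $X_i$ to all integers $i$. For this step put $S_t=S_0$ for $t\le0$ and $S_t=S_m$ for $t\ge m$. For $\ell$ as above, define

$$Y^{(r)}=\sum_{r-2\ell<i\le r-\ell}\eta(X_i),\qquad y^{(r)}=E\{Y^{(r)}\mid S_{r-2\ell},S_r\}.$$

Each $i\in[1,m]$ occurs in exactly $\ell$ of the sums with $1\le r\le3m$, and the other observations are independent of $S_m$. Thus

$$\Delta:=E\Big\{\sum_{i=1}^m\eta(X_i)\Bigm|S_m\Big\}=\frac1\ell\sum_{r=1}^{3m}E\{Y^{(r)}\mid S_m\}.$$

Fix a residue class modulo $2\ell$, and let $\mathcal T$ be generated by all the $S_r$ with $r$ in that class. The state $S_m$ is $\mathcal T$-measurable. Conditioning on $\mathcal T$ confines each segment $(X_i:r-2\ell<i\le r)$ to a set determined by $S_{r-2\ell}$ and $S_r$. The segments therefore remain independent, and $E\{Y^{(r)}\mid\mathcal T\}=y^{(r)}$.

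Moreover $E\{y^{(r)}\mid X_i,\ i\le r-2\ell\}=0$, so the $y^{(r)}$ in one class are orthogonal. Jensen's inequality within each class, and the Cauchy–Schwarz inequality over the $2\ell$ classes, give

$$E\|\Delta\|^2\le\frac2\ell\sum_{r=1}^{3m}E\|y^{(r)}\|^2.$$

Apply (15) conditionally on $S_{r-2\ell}$, with $S=S_r$. By (7), the conditional mutual information equals $H(S_r\mid S_{r-2\ell})-H(S_r\mid S_{r-\ell})$. Hence

$$E\|\Delta\|^2\le6mv+16v\sum_{r=1}^{3m}\big\{H(S_r\mid S_{r-2\ell})-H(S_r\mid S_{r-\ell})\big\}.$$

Average this inequality over the admissible powers of two $\ell$, of which there are at least $c\log(1/\varepsilon)$. For each $r$ the differences telescope, and their sum is at most $H(S_r)\le wL\log(1/\varepsilon)$. We conclude that $E\|\Delta\|^2\le CLmv$.

*Step 3: the remainder.* Let $E^*$ denote expectation when the sample size $m$ is replaced by an independent Poisson variable with mean $m$. Then the sets of points falling in different cubes are independent, and $E^*R_j=0$.

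Let $G_j$ be the event that $|\sum_i\eta_j(X_i)|\le\varepsilon^{1/3}$ and that $Q_j$ contains at most $\varepsilon^{-4/3}$ points. On $G_j$ we have $\sum_i\eta_j(X_i)^2\le4\varepsilon^{2/3}$, and taking the logarithm of the product shows that $|R_j|\le C\varepsilon^{2/3}$.

Under either sampling scheme, $G_j$ fails with negligible probability. For the sum, use (16), which also holds under $E^*$, with $\ell=m$ and a single coordinate $a_j=\pm\varepsilon^{-1/2}$. For the count, whose mean is at most $C/\varepsilon$, use Chernoff's bound. Under either scheme $R_j$ has a bounded fourth moment, by (16) and $E(1+\eta_j(X_1))^4\le1+Cv$. Therefore

$$\bar R_j=R_j1_{G_j}-E^*\{R_j1_{G_j}\}$$

is such that $\sum_jE(R_j-\bar R_j)^2$ is negligible.

Under $E^*$ the $\bar R_j$ are independent, centred and bounded by $C\varepsilon^{2/3}$. The Poisson variable equals $m$ with probability at least $1/(3\sqrt m)$. By Hoeffding's lemma, for every vector $a$,

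$$Ee^{\langle a,\bar R\rangle}\le3\sqrt m\,E^*e^{\langle a,\bar R\rangle}\le3\sqrt m\,\exp(C\varepsilon^{4/3}\|a\|^2).$$

Apply (14) for each value of $S_m$, optimize over $a$, and average. This yields

$$E\|E\{\bar R\mid S_m\}\|^2\le C\varepsilon^{4/3}\{H(S_m)+\log(3\sqrt m)\}\le CL\varepsilon^{4/3}\log(1/\varepsilon)\le CLmv.$$

Q.E.D.

LEMMA 2. *Let $\phi(x)=(x-1)^2/(x+1)$. If $L<\infty$ and $n\ge m$, then for every $t\le n$,*

$$\sum_jE\phi(\Lambda_{j,t})\le CLnv.$$

*Proof.* The function $\phi(x)=x-3+4/(x+1)$ is convex, and for $x,z\ge0$,

$$\phi(xz)-\phi(x)-\phi'(x)x(z-1)=\frac{4x^2(z-1)^2}{(1+x)^2(1+xz)}\le4(z-1)^2.\tag{17}$$

Freeze the state after time $t$, and cover $[1,t]$ by $\lceil t/m\rceil\le2n/m$ consecutive segments of length $m$. Let $\Xi_{j,r}$ be the conditional expectation of the product of the $1+\eta_j(X_i)$ over segment $r$, given the states at the two ends of that segment.

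As in Step 2, the segments are independent given all their end states. Hence $\Lambda_{j,t}=E\{\prod_r\Xi_{j,r}\mid S_t\}$. Each $\Xi_{j,r}$ has conditional mean one given the earlier segments. Jensen's inequality and repeated use of (17) give

$$E\phi(\Lambda_{j,t})\le4\sum_rE(\Xi_{j,r}-1)^2.$$

Sum over $j$, and apply Lemma 1 to each segment, conditionally on its initial state. Q.E.D.

Lemma 2 limits the number of cubes about which the state holds even modest evidence at any one time. The next lemma shows that strong evidence can only grow out of modest evidence, and at a limited speed.

LEMMA 3. *Let $p\ge3$, $6p\varepsilon\le1$ and $L\le\infty$. If $\sum_jP\{\Lambda_{j,t}>3/2\}\le D$ for all $t\le n$, then*

$$\sum_jE(\Lambda_{j,n}-2)_+^p\le D\exp(13p^2nv).$$

*Proof.* Let $\chi(x)=(x-2)_+^p$. For $x\ge0$ and $|y|\le2\varepsilon$, Taylor's formula gives

$$\chi(x(1+y))\le\chi(x)+\chi'(x)xy+\tfrac12p^2x^2y^2\,(x(1+2\varepsilon)-2)_+^{p-2}.$$

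The last term vanishes if $x\le3/2$. If $3/2<x<3$, it is at most $\frac92p^2y^2(1+6\varepsilon)^p\le13p^2y^2$. If $x\ge3$, then $x\le3(x-2)$ and $x(1+2\varepsilon)-2\le(1+6\varepsilon)(x-2)$, so it is at most $13p^2y^2\chi(x)$.

By (7),

$$\Lambda_{j,t+1}=E\{\Lambda_{j,t}(1+\eta_j(X_{t+1}))\mid S_{t+1}\}.$$

The variable $\eta_j(X_{t+1})$ is centred and independent of $\Lambda_{j,t}$. By Jensen's inequality, $a_t=\sum_jE\chi(\Lambda_{j,t})$ therefore satisfies

$$a_{t+1}\le a_t+13p^2v(a_t+D),\qquad a_0=0.$$

Hence $a_n+D\le D(1+13p^2v)^n$. Q.E.D.

*Proof of Theorem 2.* An estimate may ignore observations, so we can take $n=\lfloor c\varepsilon^{-2-d/\beta}\Psi\rfloor$. Since $\Psi\ge1/\log(1/\varepsilon)$, we have $n\ge m$ for small $\varepsilon$. Put $T=nv$. For any prescribed $c_2\in(0,1]$, a small enough $c$ ensures that

$$T\le\frac{c_2}{\gamma L}\qquad\text{or}\qquad T\le c_2\frac{\log^2(1/\gamma)}{\log\Omega}.\tag{18}$$

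Let the $\xi_j$ be independent, with $P\{\xi_j=1\}=g:=8(4c_1)^d\gamma$. We take $\gamma_0$ so small that $g\le1/2$. Since $N\ge(4h)^{-d}$ and $\gamma\ge\varepsilon^{d/\beta}$, we have $gN\ge8$. By Chebyshev's inequality, with probability at least $1/2$ there are at least $gN/2$ raised cubes.

For such $\xi$, the density $f_\xi$ attains its maximum $M+2\varepsilon$ on a set of probability at least $gNh^d/8\ge\gamma$. Thus $q_\gamma(f_\xi)=\max f_\xi$. Also, $f_\xi(Z_n)\ge\max f_\xi-\varepsilon$ is possible only if $Z_n$ lies in a raised cube. Let $\pi$ be the probability, averaged over all $\xi$, that $Z_n$ lies in a raised cube. It suffices to prove that $\pi\le\delta/2$. By conditioning on the seed, we may assume that the estimate is deterministic.

Let $E_j$ denote expectation when $\xi_j=0$ and the other coordinates of $\xi$ are random as above. Then

$$\pi=g\sum_{j=1}^NE_j\big\{\Lambda_{j,n}1_{\{Z_n\in Q_j\}}\big\}
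=\frac g{1-g}\,E\sum_{j:\xi_j=0}\Lambda_{j,n}1_{\{Z_n\in Q_j\}}.$$

The cubes are disjoint. So, for every $a>0$, with $E_\xi$ denoting expectation under $f_\xi$,

$$\pi\le2ga+2g\max_\xi\sum_{j:\xi_j=0}E_\xi\big\{\Lambda_{j,n}1_{\{\Lambda_{j,n}>a\}}\big\}.\tag{19}$$

Suppose that the first inequality in (18) holds, so that $L<\infty$. Take $a=2$. Since $x\le6\phi(x)$ for $x\ge2$, Lemma 2 gives

$$\pi\le4g+CgLT\le4g+Cc_2.$$

This is at most $\delta/2$ if $\gamma_0$ and $c_2$ are small.

Suppose that the second inequality holds. By (8), $\log(1/\gamma)\le C\log\Omega$, and so $T\le C/\gamma$. Since $\phi\ge1/10$ on $[3/2,\infty)$, Lemma 2 shows that the hypothesis of Lemma 3 holds with

$$D=\min(N,CLT)\le\min(\varepsilon^{-d/\beta},CL/\gamma)\le\Omega^{C_1}$$

for a constant $C_1$ that does not depend on $c_2$. When $L=\infty$, only the trivial bound $N$ is used. Take

$$a=g^{-1/2},\qquad p=\frac{A\log\Omega}{\log(1/\gamma)},$$

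where the constant $A\ge8(C_1+1)$ is so large that $p\ge3$. For small $\varepsilon$ we have $6p\varepsilon\le1$. For small $\gamma_0$ we have $a\ge4$ and $a/2\ge\gamma^{-1/4}$, so that for $x>a$,

$$x\le2(x-2)\le2(a/2)^{1-p}(x-2)^p\le2\gamma^{p/8}(x-2)^p=2\Omega^{-A/8}(x-2)^p.$$

If $c_2\le1/(13A^2)$, then $13p^2T\le\log\Omega$. Now (19) and Lemma 3 give

$$\pi\le2\sqrt g+4g\,\Omega^{-A/8+C_1+1}\le2\sqrt g+4g,$$

which is at most $\delta/2$ for small $\gamma_0$. Q.E.D.

*Proof of Theorem 3.* Put $V_h=R^{-1}\sum_rf(Z_{h,r})$ and $\tilde V_h=R^{-1}\sum_r\tilde f(Z_{h,r})$. Then

$$Ef(Z)=EV_{\hat h}\ge\max_hEV_h-2E\max_h|\tilde V_h-V_h|.\tag{20}$$

Choose $h$ in the grid within a factor two of $\{\log^2(1/\gamma)/(n\log n)\}^{1/(2\beta+d)}$. If $\kappa$ is small, (5) holds for large $n$. Apply Property 1 to one group of candidates followed by the first part of the sample, in the version where the candidates are omitted from (1). Since $f\le B$ and $e^{-\gamma\lambda/8}\le\exp(-cn^{\kappa/2})$, we find that $EV_h$ satisfies the lower bound in (9).

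It remains to bound the last term of (20). Condition on the first two parts of the sample. By (4), each $\tilde V_h-V_h$ has mean at most $Cn^{-\beta/d}$ in absolute value. Its variance is at most

$$\frac Bn\int\Big\{\frac nR\sum_rK\big(n^{1/d}(Z_{h,r}-x)\big)\Big\}^2dx\le\frac{CJ}{R^2}.$$

Here $J$ counts the ordered pairs of observations in the second part, the diagonal included, that are within $2n^{-1/d}$ of each other in the maximum norm. We have $EJ\le Cn$ and $R\ge n/(2\lambda)$, and there are $O(\log n)$ bandwidths. Hence

$$E\max_h|\tilde V_h-V_h|\le C\big(n^{-\beta/d}+n^{\kappa-1/2}\log n\big).$$

If $\kappa<d/(4\beta_1+2d)$, this is of smaller order than the remainder in (9). Q.E.D.

## RÉSUMÉ

Soit $f$ une densité à support dans $[0,1]^d$, appartenant à une boule de Hölder d'ordre $\beta$ assez grande. On cherche, en une seule lecture d'un échantillon, un point où $f$ atteint à $\varepsilon$ près le niveau de sa région de plus haute densité de masse $\gamma$. Pour $\varepsilon$ et $\gamma$ petits, avec $\gamma\ge\varepsilon^{d/\beta}$, on détermine l'ordre exact de la taille d'échantillon minimax, quelle que soit la mémoire disponible.
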